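\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\newtheorem{assum}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Conflict-free Multi-objective Learning:\\ A Sharp Sampling Threshold and Tight Complexity Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic multi-objective optimization (MOO) seeks updates whose expectation increases no objective to first order. The SDMGrad method of Xiao, Ban and Ji meets this goal up to an error $\epsilon$ with $\widetilde{\mathcal O}(\epsilon^{-4})$ samples per step. We determine when the error can be removed, and at what cost. For $K$ objectives, we construct an update from $2K-1$ stochastic gradients that is exactly conflict-free under every noise distribution, and that improves every objective whenever the gradients are linearly independent. The number $2K-1$ is optimal. With $2K-2$ samples, or when each step skips an objective, a conflict-free update makes no progress on any instance, whatever the direction-oriented regularization. With any bounded number of samples, progress is limited by the Gram determinant of the gradients. Under a linear independence condition, without which convergence can be impossible, conflict-free methods with $b\ge2K^2$ samples per step and square-summable steps need $\Theta\big(\epsilon^{-1}(1+\sigma^2/(b\epsilon))^{2K-1}\big)$ iterations to find an $\epsilon$-accurate Pareto stationary point. Thus zero conflict costs $\Theta(\epsilon^{-2K})$ samples at constant batch size, and only $\Theta(\epsilon^{-2})$ at batch size $\Theta(\epsilon^{-1})$.
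\end{abstract}

\section{Introduction}
Training one model for several tasks is a problem of multi-objective optimization (MOO), in which each task is usually seen only through sampled gradients. We study
\begin{align*}
\min_{\theta\in\R^m}\big(L_1(\theta),\dots,L_K(\theta)\big),\qquad L_i(\theta)=\E_\xi[L_i(\theta;\xi)],\qquad m\ge K\ge2 .
\end{align*}
The multiple gradient descent algorithm (MGDA)~\citep{desideri} is attractive because, unlike descent on a fixed weighted loss, its step increases no objective to first order. Sampling destroys this property, since the MGDA direction is nonlinear in the gradients.

The known remedies make the resulting conflict small. SMG~\citep{smg} grows the batch, while CR-MOGM~\citep{zhou} and MoCo~\citep{moco} average across iterations. Xiao, Ban and Ji~\citep{xiao} chose a direction-oriented formulation because it admits nearly unbiased updates. Their method, SDMGrad, estimates the Gram matrix without bias from two independent samples, runs $S$ inner steps on the task weights, and can also subsample the objectives. With $S=1$ it needs $\mathcal O(\epsilon^{-2})$ samples and has a constant bound on the conflict. Reducing this bound to $\epsilon$ raises the cost to $\widetilde{\mathcal O}(\epsilon^{-6})$. However, the bound is positive for every finite $S$. This leaves open how far the idea of double sampling can be pushed: can finitely many samples remove the conflict entirely, and if so, how many are needed?

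\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c|c}\hline\hline
\textbf{Method} & Samples per step & Assumption~\ref{a:ind} & Conflict level & Total samples\\\hline\hline
SDMGrad, $S=1$~\citep{xiao} & $\mathcal O(1)$ & no & $\mathcal O(1)$ & $\mathcal O(\epsilon^{-2})$\\
SDMGrad, large $S$~\citep{xiao} & $\widetilde{\mathcal O}(\epsilon^{-4})$ & no & $\widetilde{\mathcal O}(\epsilon)$ & $\widetilde{\mathcal O}(\epsilon^{-6})$\\\hline
Any (Theorem~\ref{t:threshold}) & $\le2K-2$ & either & $0$ & no progress\\
Any (Theorem~\ref{t:lower}) & bounded & no & $0$ & no convergence\\
Any (Corollary~\ref{c:near}) & $\mathcal O(1)$ & yes & $\mathcal O(\epsilon)$ & $\Omega(\epsilon^{-3})$\\
Optimal (Section~\ref{s:conv}) & constant $\ge2K-1$ & yes & $0$ & $\Theta(\epsilon^{-2K})$\\
Optimal (Section~\ref{s:conv}) & $\Theta(\epsilon^{-1})$ & yes & $0$ & $\Theta(\epsilon^{-2})$\\\hline
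\end{tabular}
\caption{Cost of an $\epsilon$-accurate Pareto stationary point for fixed $K$. The conflict level is given in Definition~\ref{d:conflict}. The last four rows concern methods with $\sum_t\E\|\theta_{t+1}-\theta_t\|^2=\mathcal O(1)$, as holds for SDMGrad.}
\label{tab}
\end{table}

\subsection{Our Contributions}
We answer both questions. Table~\ref{tab} summarizes the results.

\medskip\noindent\textbf{Exactly conflict-free update.} Applying Cramer's rule to independently sampled gradients gives an update whose expectation decreases all objectives at the same rate. It needs $2K-1$ single-task gradients and no inner loop.

\medskip\noindent\textbf{Sharp sampling threshold.} No rule with $2K-2$ samples is conflict-free and makes progress, even if each sample reveals all $K$ gradients. The bound is stable: the largest progress of such a rule is at most a constant times its largest conflict. With exactly $2K-1$ samples, the progress of every conflict-free rule is a multiple of the Gram determinant.

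\medskip\noindent\textbf{Optimal progress and complexity.} For every gradient matrix, we find the best ratio of progress to step length, up to a factor depending on $K$. This yields matching bounds on the number of iterations. The noise factor $1+\sigma^2/(b\epsilon)$ of mini-batch SGD appears in them raised to the power $2K-1$.

\section{Related Works}
\textbf{Gradient-based MOO.} Quinton and Rey~\citep{quinton} call a deterministic aggregator non-conflicting if it has nonnegative inner product with every gradient. We ask the same of the mean of a stochastic update. Equalizing the tasks by solving a linear system in the gradients goes back at least to IMTL-G~\citep{imtl}. Assumption~\ref{a:ind} is a quantitative form of the linear independence assumption of Nash-MTL~\citep{nash}.

\medskip\noindent\textbf{Stochastic MOO.} The papers \citep{smg,zhou,moco} exhibit the bias of particular methods. Double sampling was brought to MOO by SDMGrad and by MoDo~\citep{modo}. Zhang et al.~\citep{zhang} control the direction in every iteration under generalized smoothness. Most recently, Chen~\citep{chen26} and Huang and Chen~\citep{more} obtained the rate $\widetilde{\mathcal O}(T^{-1})$ with growing batches, the latter with a per-iterate direction error of order $b^{-1/4}$ at batch size $b$ for two objectives. To our knowledge, no earlier work gives a nontrivial update with zero conflict at a fixed batch size, or finds the batch size that such an update needs.

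\medskip\noindent\textbf{Unbiased estimation.} Our proofs borrow several ideas from statistics. The mean of a $b$-sample statistic is a polynomial of degree $b$ in the distribution~\citep{halmos}. Lehmann~\citep{lehmann} used analyticity to rule out nontrivial unbiased tests of orthant hypotheses. Theorem~\ref{t:gain} is a higher-order information bound in the manner of Bhattacharyya~\citep{bhat}. Derezi\'nski and Mahoney~\citep{dm} exchanged expectations with determinants and adjugates to debias Newton steps.

\section{Preliminaries}
\subsection{Pareto Stationarity}
Write $g_i=\nabla L_i(\theta)$ and $G=G(\theta)=(g_1,\dots,g_K)$, and let $G(\theta;\xi)$ have the columns $g_i(\theta;\xi)=\nabla L_i(\theta;\xi)$. The singular values of $G$ are $s_1\ge\dots\ge s_K$, and $\|G\|=s_1$. We set $\Gamma=G^TG$ and $\Gamma_\tau=\Gamma+\tau^2I$. With $\W$ the probability simplex, a random point is an $\epsilon$-accurate Pareto stationary point if $\E[\min_{w\in\W}\|G(\theta)w\|^2]\le\epsilon$.

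\subsection{SDMGrad and Its Descent Inequality}
Fix $\lambda\ge0$ and $\widetilde w\in\W$, and let $g_0=G\widetilde w$. The conflict-avoidant (CA) direction of \citep{xiao} is $d^*=Gw^*_\lambda+\lambda g_0$, where $w_\lambda^*$ minimizes $\|Gw+\lambda g_0\|$ over $\W$. The case $\lambda=0$ is MGDA. The CA distance of a random update $\widehat d$ is $\delta=\|\E\widehat d-d^*\|$. By the optimality of $w^*_\lambda$,
\begin{align}\label{e:descent}
\langle g_i+\lambda g_0,\E\widehat d\,\rangle\ \ge\ \|d^*\|^2-(1+\lambda)\|G\|\,\delta\qquad\text{for all }i .
\end{align}
Proposition~1 of \citep{xiao} gives $\delta=\widetilde{\mathcal O}(S^{-1/4})$, and their Theorem~1 rests on this descent inequality. We ask when its left side can be kept nonnegative.

\section{Our Method}
\subsection{Determinantal Multi-gradient}
Independent samples estimate any polynomial in $G$ without bias, so we look for a polynomial common descent direction. For $r\in\R^K$ with nonnegative entries, $G\adj(\Gamma)r$ is one, because $G^TG\adj(\Gamma)r=\det(\Gamma)r$. Here $\adj$ is the adjugate.

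An \emph{$N$-average} is a matrix whose $j$th column is the mean of $N$ stochastic gradients of $L_j$, with all $KN$ data samples independent. For independent $N$-averages $A=(a_j)$ and $A'=(a'_j)$, define
\begin{align}\label{e:phi}
\Phi_r=A\,\adj(A'^TA)\,r .
\end{align}
For $K=2$ and $r=e_1$ this is $\langle a_2,a'_2\rangle a_1-\langle a_1,a'_2\rangle a_2$, which uses three gradients when $N=1$.

\subsection{Proposed DetGrad Algorithm}
The size of $\Phi_r$ varies greatly with $G$. Algorithm~\ref{alg} divides it by an independent positive estimate of its scale, which preserves the direction of the mean. One iteration uses $2K^2N$ single-task gradients.

\begin{algorithm}[H]
\caption{Determinantal multi-objective Gradient descent (DetGrad)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\theta_0$, step size $\alpha$, integer $N$, and $\tau^2=\sigma^2/N$, where $\sigma^2$ bounds the gradient variance
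\FOR{$t=0,\dots,T-1$}
\STATE Draw independent $N$-averages $A,A',Y_1,\dots,Y_{2K-2}$ at $\theta_t$
\STATE $\widehat h=\max_l\ \tr\adj(Y_l^TY_l+\tau^2I)$
\STATE $\theta_{t+1}=\theta_t-(\alpha/\widehat h)\,A\adj(A'^TA)\one$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Main results}
\subsection{Definitions and Assumptions}
The first three assumptions are those of \citep{xiao}, with the initial gap made explicit. All constants are positive.
\begin{assum}\label{a:smooth}
Each $\nabla L_i$ is $\ell$-Lipschitz, and $L_i(\theta_0)-\inf L_i\le\Delta$.
\end{assum}
\begin{assum}\label{a:var}
$\E g_i(\theta;\xi)=g_i(\theta)$ and $\E\|g_i(\theta;\xi)-g_i(\theta)\|^2\le\sigma^2$ for all $i$ and $\theta$.
\end{assum}
\begin{assum}\label{a:bd}
$\|G(\theta)\|\le C_g$ for all $\theta$.
\end{assum}
Accordingly, a law $P$ on $\R^{m\times K}$ is \emph{admissible} if its mean $G$ satisfies $\|G\|\le C_g$ and each column has variance at most $\sigma^2$.
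\begin{definition}
A $b$-sample rule is a measurable map $\Phi$ from $b$ matrices and an independent random seed to $\R^m$, integrable whenever the matrices are i.i.d.\ from an admissible law $P$. Its mean is $D(P)=\E_P\Phi$, its progress is $p(P)=G^TD(P)\in\R^K$, and its largest progress is $\bar p=\sup_P\|p(P)\|$.
\end{definition}
\begin{definition}\label{d:conflict}
The conflict level of a rule is the least $H\in[0,\infty]$ such that $\langle g_i+\lambda g_0,D(P)\rangle\ge-H$ for all $i$ and all admissible $P$. The rule is conflict-free if $H=0$.
\end{definition}
Any procedure that adaptively evaluates at most $b$ stochastic gradients at a point is a $b$-sample rule. Given the past, an iteration of SDMGrad is a $(2S+1)$-sample rule with $H=\widetilde{\mathcal O}(S^{-1/4})$, by \eqref{e:descent}. A rule that is conflict-free for $\lambda=0$ is so for every $\lambda$. Our constructions have this strongest property, and our lower bounds hold for each $\lambda\ge0$.
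\begin{definition}
A conflict-free $b$-sample method iterates $\theta_{t+1}=\theta_t-\Phi_t$ where, for every history, $\Phi_t$ is a conflict-free $b$-sample rule applied to fresh samples of $G(\theta_t;\xi)$. The rule may depend on the history in any measurable way.
\end{definition}
A guarantee for every history is what SDMGrad provides, since its inner loop may start anywhere. The tracking guarantees of MoCo and MoDo average over histories and are not of this form.

The last assumption is used only to convert our upper bounds into Pareto stationarity.
\begin{assum}\label{a:ind}
There is a constant $\kappa\ge1$ such that $\min_{w\in\W}\|G(\theta)w\|\le\kappa\,s_K(G(\theta))$ for all $\theta$.
\end{assum}
It holds with $\kappa=1$ if $\langle g_i,g_j\rangle\le0$ for all $i\ne j$. Indeed, taking entrywise absolute values of a bottom eigenvector $v$ of $\Gamma$ does not then increase $v^T\Gamma v$, and $\|v\|_1\ge\|v\|$. For $K=2$ it holds with $\kappa^2=1/(1-c)$ if the cosine between the gradients is at most $c\in[0,1)$, since $\Gamma\succeq(1-c)\diag(\|g_1\|^2,\|g_2\|^2)$ when the cosine is nonnegative.

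\subsection{The Sampling Threshold}
We first compute the mean of the determinantal multi-gradient and bound its second moment.
\begin{prop}\label{p:det}
Let $\tau^2=\sigma^2/N$. Under every admissible law,
\begin{align*}
\E\Phi_r=G\adj(\Gamma)r,\qquad G^T\E\Phi_r=\det(\Gamma)\,r,\qquad \E\|\Phi_r\|^2\le\det(\Gamma_\tau)\,r^T\adj(\Gamma_\tau)r .
\end{align*}
Moreover, $\Phi_{e_i}$ does not depend on $a'_i$. Hence $N=1$ and a uniformly random $i$ give a conflict-free rule that evaluates $2K-1$ single-task gradients and has progress $\det(\Gamma)\one/K$.
\end{prop}
If $G$ has full rank and all entries of $w^*_\lambda$ are positive, then $\langle g_i,d^*\rangle=\|d^*\|^2/(1+\lambda)$ for all $i$. In that case $\E\Phi_{\one}$ is an exact positive multiple of the CA direction. The next theorem shows that both the number $2K-1$ and the determinant are forced.

\begin{theo}[Threshold]\label{t:threshold}
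There is a constant $C$, depending only on $b,K,\lambda,\widetilde w,\sigma,C_g$, such that every $b$-sample rule with conflict level $H<\infty$ has the following properties.
\begin{enumerate}
\item[(a)] If $b\le2K-2$, or if the rule never evaluates all $K$ objectives in one call, then $\bar p\le CH$. In particular, such a rule can be conflict-free only if $p(P)=0$ for every admissible $P$.
\item[(b)] For every $b$ and every admissible $P$,
\begin{align*}
\|p(P)\|\le C\Big(H\|G\|+\sqrt{H\bar p\det\Gamma}+\bar p\det\Gamma\Big).
\end{align*}
When $\det\Gamma=0$, the last two terms are read as zero even if $\bar p=\infty$.
\item[(c)] If $b=2K-1$ and $H=0$, then $p(P)=\det(\Gamma)\,r$, where $r\in\R^K$ depends on $P$ only through the column space of $G$.
\end{enumerate}
\end{theo}
The threshold does not depend on $\lambda$. Protecting $g_0$ alone takes one sample, but every finite $\lambda$ requires $2K-1$. Part (a) also separates two kinds of objective sampling. A hard cap of $K-1$ objectives per step rules out conflict-free progress at any batch size. The rescaled Bernoulli masks of \citep{xiao} keep the columns independent and unbiased, so \eqref{e:phi} remains conflict-free under them.

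\begin{coro}[CA distance]\label{c:ca}
Every $b$-sample rule has worst-case CA distance at least $c$, where $c>0$ depends only on $b,K,\lambda,\widetilde w,\sigma,C_g$.
\end{coro}
Thus no other three-sample rule improves the order of the constant CA distance of SDMGrad with $S=1$. Bounded batches can remove the conflict, but they cannot remove the bias.

\subsection{Optimal Progress per Step}
The decrease that smoothness guarantees is governed by the ratio of progress to the root mean square step length. Given a singular value decomposition $G=U\diag(s)V^T$ with $U\in\R^{m\times K}$ and $\|G\|\le C_g$, let $P_s$ be the law of $U\diag(s+\sigma z)V^T$ with $z\sim\mathcal N(0,I_K)$. It is admissible and has mean $G$.
\begin{theo}[Progress per step]\label{t:gain}
Let $\|G\|\le C_g$, $\nu^2=\sigma^2/b$ and $\tau^2=\sigma^2/N$.
\begin{enumerate}
\item[(a)] Every conflict-free $b$-sample rule that is square integrable under $P_s$ satisfies, for all $w\in\R^K$,
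\begin{align*}
|\langle Gw,D(P_s)\rangle|\le\sqrt{\E_{P_s}\|\Phi\|^2}\ \sqrt{\|Gw\|^2+\nu^2\|w\|^2}\ \prod_{k=1}^K\min\Big\{1,\frac{s_k^2}{\nu^2}\Big\}.
\end{align*}
\item[(b)] There is an $r$ with positive entries such that, under every admissible law with mean $G$,
\begin{align*}
\min_i\langle g_i,\E\Phi_r\rangle\ge\sqrt{\E\|\Phi_r\|^2}\ \min_{w\in\W}\sqrt{\|Gw\|^2+\tau^2\|w\|^2}\ \prod_{k=1}^K\frac{s_k^2}{s_k^2+\tau^2}.
\end{align*}
\end{enumerate}
\end{theo}
For $b\ge2K$, take $N=\lfloor b/(2K)\rfloor$ and minimize (a) over $w\in\W$. The two bounds then agree up to a factor depending only on $K$. So at each $G$, some member of the family \eqref{e:phi} is optimal against worst-case noise. Every singular value below the noise level costs its own factor $s_k^2/\nu^2$.

\subsection{Convergence Analysis and Matching Lower Bounds}\label{s:conv}
\begin{theo}[DetGrad]\label{t:upper}
Let Assumptions~\ref{a:smooth}--\ref{a:bd} hold, and let $0<\epsilon\le\ell\Delta$, $\tau^2=\sigma^2/N$ and $u=\epsilon/(\epsilon+\tau^2)$. Let $k_0\in\{1,\dots,K\}$ be such that each $G(\theta)$ has at most $k_0$ singular values below $\tau$; the choice $k_0=K$ is always valid. There are $c_K,C_K>0$ depending only on $K$ such that DetGrad with
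\begin{align*}
\alpha=\frac{c_Ku^{k_0}}{\ell},\qquad T=\Big\lceil C_K\frac{\ell\Delta}{\epsilon}\Big(1+\frac{\sigma^2}{N\epsilon}\Big)^{2k_0-1}\Big\rceil
\end{align*}
is a conflict-free $2K^2N$-sample method and satisfies
\begin{align*}
\frac1T\sum_{t<T}\E\big[s_K(G(\theta_t))^2\big]\le4\epsilon,\qquad\sum_{t<T}\E\|\theta_{t+1}-\theta_t\|^2\le\frac\Delta\ell .
\end{align*}
Under Assumption~\ref{a:ind}, a uniformly random iterate is therefore a $4\kappa^2\epsilon$-accurate Pareto stationary point.
\end{theo}
With $N=\lceil\sigma^2/\epsilon\rceil$, DetGrad uses $\mathcal O(\epsilon^{-2})$ samples and has zero conflict in every iteration. Suppose in addition that $\|Gv\|^2\ge\mu\|v\|^2$ for all $v\perp\one$, which is the nondegeneracy condition of \citep{more}. Then $s_{K-1}^2\ge\mu$, so the constant $N=\lceil\sigma^2/\mu\rceil$ allows $k_0=1$ and gives the same total. Without such a condition, the exponent $2K-1$ cannot be lowered.

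\begin{theo}[Lower bound]\label{t:lower}
Let $m=K$, $Q>0$ and $0<\epsilon\le\frac1K\min\{\frac{C_g^2}4,\frac{\ell\Delta}8,\frac{\Delta^2}{128Q}\}$. There are two convex instances satisfying Assumptions~\ref{a:smooth}--\ref{a:bd} with the following properties. Consider any conflict-free $b$-sample method that has $\sum_{t<T}\E\|\theta_{t+1}-\theta_t\|^2\le Q$ and outputs one of $\theta_0,\dots,\theta_T$.
\begin{enumerate}
\item[(a)] The first instance satisfies Assumption~\ref{a:ind} with $\kappa=1$. On it, an $\epsilon$-accurate Pareto stationary output requires
\begin{align*}
T>\frac{\Delta^2}{256KQ\epsilon}\max\Big\{1,\frac{\sigma^2}{4Kb\epsilon}\Big\}^{2K-1}.
\end{align*}
\item[(b)] The second instance has identical objectives. On it, the output is not $\epsilon$-accurate for any $b$ and $T$.
\end{enumerate}
\end{theo}
For fixed $K$ and $\kappa$, small $\epsilon$, $Q=\Delta/\ell$ and $b\ge2K^2$, the optimal number of iterations is therefore
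\begin{align*}
\Theta\Big(\frac{\ell\Delta}{\epsilon}\Big(1+\frac{\sigma^2}{b\epsilon}\Big)^{2K-1}\Big).
\end{align*}
The order $\epsilon^{-2K}$ at constant batch size is attained already with $b=2K-1$. Indeed, the rule of Proposition~\ref{p:det} has bounded second moment, so smoothness and a step size $\Theta(T^{-1/2})$ give $\frac1T\sum_t\E\det\Gamma(\theta_t)=\mathcal O(T^{-1/2})$. Since $s_K^{2K}\le\det\Gamma$, Jensen's inequality gives $\frac1T\sum_t\E s_K^2=\mathcal O(T^{-1/(2K)})$.

Some bound such as $Q$ is needed. Otherwise a method could take the SGD step with probability close to one and cancel its mean by a rare, very long step in the opposite direction. The step sizes $\Theta(T^{-1/2})$ of \citep{xiao} give $Q=\mathcal O(1)$. The lower bound also tolerates a small conflict.

\begin{coro}[Small conflict]\label{c:near}
Fix $b$ and the problem constants. Let $\theta_{t+1}=\theta_t-\alpha_t\Phi_t$ with deterministic $\alpha_t\ge0$ and $\sum_t\alpha_t^2=\mathcal O(1)$. Suppose that, for every history, $\Phi_t$ is a $b$-sample rule with conflict level at most $H$ and with second moment $\mathcal O(1)$ under all admissible laws. For small $\epsilon$, outputting an $\epsilon$-accurate iterate on the first instance requires
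\begin{align*}
T=\Omega\Big(\frac{\epsilon^{-1}}{H^2+H\epsilon^{K-1}+\epsilon^{2K-1}}\Big).
\end{align*}
\end{coro}
This is $\Omega(\epsilon^{-3})$ for $H=\mathcal O(\epsilon)$ and $\Omega(\epsilon^{-2K})$ for $H=\mathcal O(\epsilon^K)$. In particular, no such method combines the $\mathcal O(\epsilon^{-2})$ cost in the first row of Table~\ref{tab} with the conflict level in the second.

\section{Conclusion}
Conflict-free progress under sampling is possible with $2K-1$ stochastic gradients and impossible with fewer, and the same number is the exponent of the noise factor in the optimal complexity. The results have three limits. Our constants grow at least exponentially in $K$, so the bounds are tight only for fixed $K$. DetGrad does not replace SDMGrad when gradients can align, because no bounded-batch conflict-free method makes progress there. Finally, the lower bounds do not cover unbounded random batch sizes or guarantees that are averaged over histories.

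\newpage
\appendix
\noindent{\Large\bf Supplementary Materials}

\section{Notations for Technical Proofs}
Let $M=I+\lambda\widetilde w\one^T$. The columns of $GM$ are $g_i+\lambda g_0$, and $\det M=1+\lambda$. Conflict level $H$ thus means that every entry of $M^Tp(P)$ is at least $-H$. We write $E_{jk}$ for the $K\times K$ matrix units. For $\rho>0$, define
\begin{align*}
B&=\{(t,X)\in\R\times\R^{K\times K}:\ 0\le t\le\rho,\ \|X\|\le\rho\},\\
Z&=\{(t,X)\in B:\ \|X\|\le\rho/2,\ XMv=0\text{ for some }v\in[1,2]^K\}.
\end{align*}

\section{Detailed proofs for the sampling threshold}
We begin with two auxiliary lemmas.
\begin{lemma}\label{l:gram}
Let $A$ have independent columns with means $g_j$ and variances at most $\tau^2$. For every deterministic $W\succeq0$ and $r\in\R^K$,
\begin{align*}
\E\det(A^TA+W)\le\det(\Gamma_\tau+W),\qquad\E\,r^T\adj(A^TA+W)r\le r^T\adj(\Gamma_\tau+W)r .
\end{align*}
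\end{lemma}
\begin{proof}
Stack $A$, $W^{1/2}$ and a $K\times K$ zero block vertically. The Gram determinant of the result is $\det(A^TA+W)$. It equals the Gram determinant of the columns other than $j$, times the squared distance from column $j$ to their span. Averaging over $a_j$ bounds this squared distance by that of the mean column plus $\tau^2$. The same value results from replacing $a_j$ by $g_j$ and putting $\tau$ in the $j$th diagonal entry of the zero block. Doing this for $j=1,\dots,K$ proves the first bound.

For the second, replace $W$ by $W+\beta rr^T$, use $\det(Y+\beta rr^T)=\det Y+\beta\,r^T\adj(Y)r$, divide by $\beta$, and let $\beta\to\infty$.
\end{proof}

\begin{lemma}\label{l:div}
If a real polynomial $q(t,X)$ vanishes on $Z$, then $\det X$ divides $q$. If $\nabla_Xq$ also vanishes on $Z$, then $(\det X)^2$ divides $q$.
\end{lemma}
\begin{proof}
The matrix $X(Y,y)=Y(\|y\|^2I-yy^T)$ annihilates $y$. So $(t,X(Y,y))\in Z$ on the open set where $0<t<\rho$, $y\in M(1,2)^K$ and $Y$ is small. Hence the polynomial $q(t,X(Y,y))$ is identically zero. Every singular $X$ equals $X(X,y)$ for a unit null vector $y$, so $q=0$ whenever $\det X=0$.

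Let $c$ be the cofactor of $X_{11}$, which is the coefficient of $X_{11}$ in $\det X$. Division in this variable gives $c^nq=q'\det X+q''$ for some $n$, with $q''$ free of $X_{11}$. Wherever $c\ne0$ we can choose $X_{11}$ to make $X$ singular, so $q''=0$. The determinant is irreducible and does not divide $c$. Therefore $q=\widetilde q\det X$ for a polynomial $\widetilde q$.

If $\nabla_Xq$ vanishes on $Z$, the first part shows that $\det X$ divides $\partial q/\partial X_{11}=c\widetilde q+\det X\cdot\partial\widetilde q/\partial X_{11}$. So it divides $\widetilde q$.
\end{proof}

\subsection{Proof of Proposition~\ref{p:det}}
\begin{proof}
For $y\in\R^m$, let $A'_{i,y}$ be $A'$ with column $i$ replaced by $y$. Expansion along row $i$ gives
\begin{align*}
\langle y,\Phi_{e_i}\rangle=\det\big((A'_{i,y})^TA\big).
\end{align*}
This is linear in each of the $2K-1$ independent vectors $a_1,\dots,a_K$ and $a'_j$, $j\ne i$. Its expectation is obtained by replacing each vector by its mean. Hence $\E\Phi_{e_i}=G\adj(\Gamma)e_i$, and the two identities follow by linearity in $r$.

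For the second moment, write $A=OR$, where $O$ has orthonormal columns and $R$ is square. Since $\adj(XY)=\adj(Y)\adj(X)$, we have $\Phi_r=\det(R)\,O\adj(A'^TO)r$. Thus
\begin{align*}
\|\Phi_r\|^2=\det(A^TA)\,r^T\adj(A'^TOO^TA')r\overset{(i)}{\le}\det(A^TA)\,r^T\adj(A'^TA')r .
\end{align*}
Here $(i)$ holds because, for $Y\succeq0$ and $r\ne0$, the number $r^T\adj(Y)r$ is $\|r\|^2$ times the determinant of the compression of $Y$ to $r^\perp$, and so is monotone in $Y$. Independence and Lemma~\ref{l:gram} finish the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{t:threshold}}
\begin{proof}
Below, $C$ may change from line to line but depends only on the stated parameters. Fix an admissible $P$. Write its mean as $G=UX_0$, where $U\in\R^{m\times K}$ has orthonormal columns. Then $\|X_0\|=\|G\|$ and $(\det X_0)^2=\det\Gamma$.

\medskip\noindent\textbf{Step 1: a polynomial family through $P$.} Let $a=\sigma/2$, and let $P_\circ$ be uniform on the $2K^2$ matrices $\pm aUE_{jk}$. With $\delta_Y$ the point mass at $Y$, define the signed measure
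\begin{align*}
P_{t,X}=(1-t)P_\circ+tP+\sum_{j,k}\frac{(X-tX_0)_{jk}}{2a}\big(\delta_{aUE_{jk}}-\delta_{-aUE_{jk}}\big).
\end{align*}
It has mass one and mean $UX$, it is affine in $(t,X)$, and $P_{1,X_0}=P$. Choose $0<\rho\le\min\{1/2,C_g\}$, depending only on $K,\sigma,C_g$, such that
\begin{align*}
\frac{\rho(1+C_g)}{2a}\le\frac1{4K^2},\qquad a^2+\rho(\sigma^2+C_g^2)\le\sigma^2 .
\end{align*}
For $(t,X)\in B$, the first condition makes $P_{t,X}$ nonnegative. The second bounds the second moment of each column by $\sigma^2$, since the sum over $j,k$ contributes nothing to it. So $P_{t,X}$ is admissible on $B$.

In particular, $(1-t)P_\circ+tP$ is admissible for small $t>0$. Hence $\Phi$ is integrable against every $b$-fold product of $P$ and the point masses above. Expanding the product shows that $D(t,X)=\int\Phi\,dP_{t,X}^{\otimes b}$, averaged over the seed, is a polynomial of degree at most $b$. Set
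\begin{align*}
f(t,X)=M^TX^TU^TD(t,X).
\end{align*}
Then $f(1,X_0)=M^Tp(P)$, and $f_i\ge-H$ on $B$. Each $f_i$ lies in the finite-dimensional space $\mathcal P$ of polynomials of degree at most $b+1$ that vanish at $X=0$. Give $\mathcal P$ the norm $\|q\|_B=\sup_B|q|$, and let $F=\max_i\|f_i\|_B$. Then $F$ is finite and $F\le(1+\lambda)\bar p$.

\medskip\noindent\textbf{Step 2: $f$ nearly vanishes to second order on $Z$.} Let $(t,X)\in Z$, with $XMv=0$ and $v\in[1,2]^K$. Then $v^Tf(t,X)=0$. Together with $f_j\ge-H$ for all $j$, this gives $|f_i(t,X)|\le2KH$.

By equivalence of norms on $\mathcal P$, the second derivatives of $f_i$ are at most $CF$ on $B$. Move $X$ against $\nabla_Xf_i$ by a Frobenius distance $\beta\le\rho/2$. The new point lies in $B$, so
\begin{align*}
-H\le2KH-\beta\|\nabla_Xf_i(t,X)\|_{\rm F}+CF\beta^2 .
\end{align*}
Take $\beta=\frac\rho2\sqrt{H/(H+F)}$, or let $\beta\to0$ if $H=0$. Define the seminorms $|q|_1=\sup_Z|q|$ and $|q|_2=\sup_Z(|q|+\|\nabla_Xq\|_{\rm F})$. We have shown
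\begin{align}\label{e:semi}
|f_i|_1\le CH,\qquad|f_i|_2\le C\big(H+\sqrt{HF}\big).
\end{align}
All matrices in $Z$ are singular. By Lemma~\ref{l:div}, the kernel of $|\cdot|_j$ is therefore exactly the subspace $\mathcal P_j\subset\mathcal P$ of multiples of $(\det X)^j$, for $j=1,2$.

\medskip\noindent\textbf{Step 3: part (a).} Let $\mathcal Q\subset\mathcal P$ be spanned by the monomials that have degree at most one in some column of $X$. Every monomial of a multiple of $(\det X)^2$ has degree at least two in every column. Hence $\mathcal Q\cap\mathcal P_2=\{0\}$, and $|\cdot|_2$ is a norm on $\mathcal Q$.

If $b\le2K-2$, then $\deg f_i<2K$, so $f_i\in\mathcal Q$. Suppose instead that the rule never evaluates all objectives. Write $\Phi=\sum_k\Phi^{(k)}$, where $\Phi^{(k)}$ is $\Phi$ times the indicator that $k$ is the least index not evaluated. Then $\Phi^{(k)}$ does not depend on column $k$ of the samples. The marginal of $P_{t,X}$ on the other columns does not depend on column $k$ of $X$, so neither does the mean of $\Phi^{(k)}$. Again $f_i\in\mathcal Q$.

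In both cases \eqref{e:semi} gives $F\le C(H+\sqrt{HF})$, and so $F\le CH$. Evaluation at $(1,X_0)$ is bounded on $\mathcal P$ uniformly over $\|X_0\|\le C_g$. Thus $\|p(P)\|\le CF\le CH$.

\medskip\noindent\textbf{Step 4: part (b).} Let $q_j$ be a point of $\mathcal P_j$ nearest to $f_i$. The seminorm $|\cdot|_j$ is a norm on $\mathcal P/\mathcal P_j$, so $\|f_i-q_j\|_B\le C|f_i|_j$. Therefore
\begin{align*}
\|f_i-q_1\|_B\le CH,\qquad\|q_1-q_2\|_B\le C\big(H+\sqrt{HF}\big),\qquad\|q_2\|_B\le2F .
\end{align*}
These three polynomials sum to $f_i$. The first vanishes at $X=0$, the second lies in $\mathcal P_1$, and the third lies in $\mathcal P_2$. Division by $(\det X)^j$ is a linear map on the finite-dimensional space $\mathcal P_j$, hence bounded. So
\begin{align*}
|f_i(1,X_0)|\le C\Big(H\|X_0\|+\big(H+\sqrt{HF}\big)|\det X_0|+F(\det X_0)^2\Big).
\end{align*}
Now use $|\det X_0|\le C\|X_0\|$ and $F\le(1+\lambda)\bar p$. Since $F$ is finite, only the first term remains when $\det X_0=0$.

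\medskip\noindent\textbf{Step 5: part (c).} If $H=0$, then $f_i\in\mathcal P_2$ by \eqref{e:semi}. If also $b=2K-1$, then $\deg f_i\le2K$, so $f=(\det X)^2M^Tr$ for a constant vector $r$. This vector is determined by the measures $P_{0,X}$, which depend on $U$ alone. Fixing one $U$ for each $K$-dimensional subspace proves the claim for full-rank $G$. For other $G$ we have $p(P)=0$, and we take $r=0$.
\end{proof}

\subsection{Proof of Corollary~\ref{c:ca}}
\begin{proof}
If the CA distance is always at most $\delta$, then $H\le(1+\lambda)C_g\delta$ by \eqref{e:descent}. Let all columns of $G$ equal a vector $g$ of norm $C_g/\sqrt K$. Then $d^*=(1+\lambda)g$ and $\det\Gamma=0$. Theorem~\ref{t:threshold}(b) gives
\begin{align*}
(1+\lambda)\|g\|^2-\delta\|g\|\le\langle g,D(P)\rangle\le C(1+\lambda)C_g^2\delta ,
\end{align*}
which bounds $\delta$ from below.
\end{proof}

\section{Detailed proofs for progress and complexity}
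\subsection{Proof of Theorem~\ref{t:gain}}
\begin{proof}
\textbf{Part (a).} If $G$ is rank deficient, the left side is zero by Theorem~\ref{t:threshold}(b). So assume $s_K>0$. Keep $U,V$ fixed and define $P_x$ for $x\in\R^K$ by the same formula as $P_s$. It is admissible for $\|x\|_\infty\le C_g$. All expectations below are under $P_s$.

Let $\zeta=b^{-1/2}\sum_{n=1}^bz^{(n)}\sim\mathcal N(0,I_K)$, where $z^{(n)}$ is the noise of sample $n$. Put $\phi_j=(U^T\Phi)_j$ and
\begin{align}\label{e:lr}
F_j(x)=\E\Big[\phi_j\prod_{k=1}^Ke^{y_k\zeta_k-y_k^2/2}\Big],\qquad y=\frac{x-s}{\nu}.
\end{align}
The product is the likelihood ratio of $P_x^{\otimes b}$ to $P_s^{\otimes b}$. Hence $p(P_x)=V(x_jF_j(x))_{j\le K}$ for admissible $x$. Since $\phi_j$ is square integrable, $F_j$ is entire and may be differentiated under the expectation.

Suppose $\|x\|_\infty<C_g$ and $x_k=0$. Then $p(P_x)=0$ by Theorem~\ref{t:threshold}(b). The entries of $M^Tp(P_x)$ are nonnegative nearby, so their gradients in $x$ vanish as well. As $M$ and $V$ are invertible, $x_jF_j$ and $\partial_k(x_jF_j)$ vanish at such points. By analyticity they vanish on the whole hyperplane $\{x_k=0\}$. Consequently
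\begin{align}\label{e:zeros}
F_j=0\ \text{ on }\{x_k=0\}\text{ for every }k,\qquad\partial_kF_j=0\ \text{ on }\{x_k=0\}\text{ for every }k\ne j .
\end{align}

Fix $j$. Let $a_k=s_k/\nu$, $\mu_k=\min\{1,a_k^2\}$ and $\Lambda_k=e^{-a_k\zeta_k-a_k^2/2}$. Define
\begin{align*}
\psi_j=1-e^{-a_j^2}\Lambda_j,\qquad\psi_k=1-e^{-a_k^2}\big(1+a_k(\zeta_k+2a_k)\big)\Lambda_k\quad(k\ne j).
\end{align*}
The variables $\Lambda_k$ and $(\zeta_k+2a_k)\Lambda_k$ are orthogonal, both have second moment $e^{a_k^2}$, and their means are $1$ and $a_k$. It follows that
\begin{align*}
\E\psi_j^2=1-e^{-a_j^2}\le\mu_j,\qquad\E\psi_k^2=1-e^{-a_k^2}(1+a_k^2)\le\mu_k^2\quad(k\ne j).
\end{align*}

Expand $\prod_k\psi_k$ into products of factors $1$, $\Lambda_l$ and $\zeta_l\Lambda_l$. Every nonconstant product contains $\Lambda_k$ for some $k$, or $\zeta_k\Lambda_k$ for some $k\ne j$. By \eqref{e:lr} and \eqref{e:zeros}, $\phi_j$ is orthogonal to that factor times $\prod_{l\ne k}e^{y_l\zeta_l}$, for all values of the $y_l$. Differentiating in these variables and setting $y_l\in\{0,-a_l\}$ shows that $\phi_j$ is orthogonal to the whole product. Hence $F_j(s)=\E\phi_j=\E[\phi_j\prod_k\psi_k]$. The $\psi_k$ are independent, so the Cauchy--Schwarz inequality gives
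\begin{align*}
|F_j(s)|\le\sqrt{\E\phi_j^2}\ \mu_j^{-1/2}\prod_k\mu_k .
\end{align*}
Finally, $\langle Gw,D(P_s)\rangle=\sum_j(V^Tw)_js_jF_j(s)$. We have $s_j^2/\mu_j\le s_j^2+\nu^2$ and $\sum_j\E\phi_j^2\le\E\|\Phi\|^2$. A second use of Cauchy--Schwarz proves (a).

\medskip\noindent\textbf{Part (b).} Let $w$ minimize $w^T\Gamma_\tau w$ over $\W$, with minimum $\omega>0$, and take $r=\Gamma_\tau w$. Optimality gives $r_i\ge\omega$ for all $i$, and $r^T\Gamma_\tau^{-1}r=\omega$. By Proposition~\ref{p:det}, $\langle g_i,\E\Phi_r\rangle\ge\omega\det\Gamma$ and $\E\|\Phi_r\|^2\le\omega(\det\Gamma_\tau)^2$. These two bounds give (b).
\end{proof}

\subsection{Proof of Theorem~\ref{t:upper}}
\begin{proof}
Condition on the history up to $\theta_t$. Let $h=\tr\adj(\Gamma_\tau)$ and $h_l=\tr\adj(Y_l^TY_l+\tau^2I)$, so that $\widehat h=\max_lh_l>0$.

\medskip\noindent\textbf{The normalizer.} Lemma~\ref{l:gram} gives $\E h_l\le\tr\adj(\Gamma+2\tau^2I)\le2^{K-1}h$. By Jensen's inequality,
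\begin{align*}
\E[1/\widehat h]\ge c_1/h,\qquad c_1=2^{1-K}/(2K-2).
\end{align*}
Let $\chi_l=\|Y_l-G\|/\tau$, so that $\E\chi_l^2\le K$. Corresponding singular values of $Y_l$ and $G$ differ by at most $\tau\chi_l$. Hence $s_k(G)^2+\tau^2\le(1+\chi_l)^2(s_k(Y_l)^2+\tau^2)$, and so $h\le(1+\chi_l)^{2K-2}h_l$. A minimum is at most a geometric mean, which gives
\begin{align*}
\E\big[(h/\widehat h)^2\big]\le\E\min_l(1+\chi_l)^{4K-4}\le\prod_{l=1}^{2K-2}\E(1+\chi_l)^2\le C_1:=(1+\sqrt K)^{4K-4}.
\end{align*}

\noindent\textbf{One step.} Let $\Psi=\Phi_{\one}/\widehat h$ and $x=s_K(G(\theta_t))^2$. By independence, $\langle g_i,\E\Psi\rangle=\det(\Gamma)\E[1/\widehat h]\ge0$ under every admissible law, so the method is conflict-free. Since $\det(\Gamma_\tau)/h=1/\tr(\Gamma_\tau^{-1})$, and by the choice of $k_0$,
\begin{align*}
\frac{x+\tau^2}{K}\le\frac{\det\Gamma_\tau}{h}\le x+\tau^2\le\frac{x+\epsilon}{u},\qquad\frac{\det\Gamma}{\det\Gamma_\tau}\ge2^{-K}\Big(\frac{x}{x+\tau^2}\Big)^{k_0}.
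\end{align*}
Set $c_2=c_12^{-K}/K$ and $C_2=KC_1$. Proposition~\ref{p:det} and $\one^T\adj(\Gamma_\tau)\one\le Kh$ yield
\begin{align}\label{e:step}
\langle g_i,\E\Psi\rangle\ge c_2\,x\Big(\frac{x}{x+\tau^2}\Big)^{k_0-1}\overset{(i)}{\ge}c_2u^{k_0-1}(x-\epsilon),\qquad\E\|\Psi\|^2\le C_2\frac{x+\epsilon}{u},
\end{align}
where $(i)$ follows by treating $x\ge\epsilon$ and $x<\epsilon$ separately. Take $c_K=c_2/(20C_2)$. By smoothness,
\begin{align*}
L_i(\theta_t)-\E L_i(\theta_{t+1})\ge\alpha u^{k_0-1}\Big(c_2(x-\epsilon)-\frac{c_KC_2}{2}(x+\epsilon)\Big)\ge\frac{c_2\alpha u^{k_0-1}}{2}(x-3\epsilon).
\end{align*}

\noindent\textbf{Summation.} Let $C_K=2/(c_Kc_2)$ and $T_0=2\Delta/(c_2\alpha u^{k_0-1}\epsilon)$. Then $T=\lceil T_0\rceil$, and $T_0\ge1$ because $\epsilon\le\ell\Delta$. Taking full expectations and summing over $t$ gives
\begin{align*}
\frac1T\sum_{t<T}\E\big[s_K(G(\theta_t))^2\big]\le3\epsilon+\frac{T_0}{T}\epsilon\le4\epsilon .
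\end{align*}
By \eqref{e:step} and $T\le2T_0$, we then have $\sum_{t<T}\E\|\theta_{t+1}-\theta_t\|^2\le10C_2\alpha^2\epsilon T_0/u=\Delta/\ell$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:lower}}
\begin{proof}
Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(x)=\min\{\eta,\max\{0,\ell x\}\}$. It is convex, nonnegative and $\ell$-smooth. Start from $\theta_0=(\Delta/\eta)\one$, and let $R=\Delta/(2\eta)$. Then $\varphi(\Delta/\eta)\le\Delta$. In both parts $\eta^2\le\ell\Delta/2$, so $\varphi'=\eta$ within distance $R$ of $\Delta/\eta$. Write $\theta^{(i)}$ for the coordinates of $\theta$, and $D_t$ for the mean of $\Phi_t$ given the history.

\medskip\noindent\textbf{Part (a).} Take $\eta^2=4K\epsilon$ and
\begin{align*}
L_i(\theta;\xi)=\varphi(\theta^{(i)})+\sigma\xi_i\theta^{(i)},\qquad\xi\sim\mathcal N(0,I_K).
\end{align*}
Assumptions~\ref{a:smooth}--\ref{a:bd} hold. The gradients are orthogonal, so Assumption~\ref{a:ind} holds with $\kappa=1$. In the ball $\|\theta-\theta_0\|\le R$ we have $G=\eta I$ and $\min_w\|Gw\|^2=4\epsilon$, and the samples have law $P_s$ with $U=V=I$.

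Let $\mu=\min\{1,4Kb\epsilon/\sigma^2\}$. While $\theta_t$ is in the ball, Theorem~\ref{t:gain}(a) with $w=D_t$ gives
\begin{align*}
\|D_t\|^2\le\Big(1+\frac{\nu^2}{\eta^2}\Big)\mu^{2K}\,\E\big[\|\Phi_t\|^2\mid\text{history}\big]\le2\mu^{2K-1}\,\E\big[\|\Phi_t\|^2\mid\text{history}\big].
\end{align*}
Let $T'$ be the first time at which the iterate is outside the ball, or $T$ if there is none. The differences $\Phi_t-D_t$ are martingale increments. Therefore
\begin{align}\label{e:exit}
\E\|\theta_{T'}-\theta_0\|^2\le2\E\Big\|\sum_{t<T'}(\Phi_t-D_t)\Big\|^2+2\E\Big\|\sum_{t<T'}D_t\Big\|^2\le2Q+4TQ\mu^{2K-1}.
\end{align}
Here $R^2=\Delta^2/(16K\epsilon)\ge8Q$. If $T$ violates the claimed bound, the right side of \eqref{e:exit} is at most $R^2/2$. By Markov's inequality, all iterates then stay in the ball with probability at least $1/2$. The output has $\E\min_w\|Gw\|^2\ge2\epsilon$.

\medskip\noindent\textbf{Part (b).} Take $\eta^2=4\epsilon$ and $L_i(\theta;\xi)=\varphi(\theta^{(1)})$ for all $i$. Then $\|G\|\le\sqrt K\eta\le C_g$ and $\det\Gamma=0$. While $|\theta^{(1)}_t-\theta^{(1)}_0|\le R$, we have $\min_w\|Gw\|^2=4\epsilon$, and Theorem~\ref{t:threshold}(b) shows that the first coordinate of $D_t$ is zero. The coordinate $\theta_t^{(1)}$, stopped when it leaves this interval, is thus a martingale with variance at most $Q$. It leaves with probability at most $Q/R^2\le1/2$. Again the output has $\E\min_w\|Gw\|^2\ge2\epsilon$.
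\end{proof}

\subsection{Proof of Corollary~\ref{c:near}}
\begin{proof}
The second-moment bound gives $\bar p=\mathcal O(1)$. At $G=\eta I$, Theorem~\ref{t:threshold}(b) therefore yields
\begin{align*}
\|D_t\|=\mathcal O\big(H+\sqrt H\,\eta^{K-1}+\eta^{2K-1}\big).
\end{align*}
Repeat \eqref{e:exit} with the steps $\alpha_t\Phi_t$, using $\eta^2=4K\epsilon$ and $(\sum_t\alpha_t)^2=\mathcal O(T)$. This gives
\begin{align*}
\E\|\theta_{T'}-\theta_0\|^2=\mathcal O\big(1+T(H^2+H\epsilon^{K-1}+\epsilon^{2K-1})\big).
\end{align*}
An $\epsilon$-accurate output requires the left side to exceed $R^2/2=\Theta(\epsilon^{-1})$, which proves the claim.
\end{proof}

\end{document}
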